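# Data Requirements of Infinite-Horizon Bayesian Verification and Synthesis: Sharp Exponents for Gaussian Systems on Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how the data needed for Bayesian certification of infinite-horizon temporal properties grows with the size of the state space. We consider systems of fixed dimension $n\ge2$ that are linear in the unknown parameters, with a Gaussian prior and known nondegenerate Gaussian noise. The state must remain in a set that fits in a cube of side $D$, measured in noise standard deviations. Certificates that subtract a coupling error at every step can require exponentially many samples in $D^2$. We show that, at fixed accuracy and with sufficiently exciting data, $\tilde O(D^n)$ samples suffice to verify a finite-memory controller chosen in advance, and $\tilde O(D^{2n})$ suffice to synthesize a certified near-optimal one. Neither exponent can be lowered, even on average over the prior. The lower bounds use a reachability specification, one unknown scalar, and piecewise constant dynamics with at most two inputs.

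## I. Introduction

A formal guarantee for a learned model is useful only if it can be obtained from a reasonable amount of data. This is delicate for specifications without a deadline. A stochastic system may run for a very long time before such a specification is decided, and a small model error acts on every transition.

Schön, van Huijgevoort, Haesaert, and Soudjani [1] give guarantees for this setting. They compute a credible parameter set by Bayesian linear regression and relate all models in it to one nominal model. With $N$ samples, their certificate gives up a probability $\delta$ of order $N^{-1/2}$ per time step. It can therefore be zero until $N$ is exponentially large (Example 1). We ask how much of this cost is unavoidable.

> **Problem 1:** Let the unknown parameter be drawn from the prior. How many samples are needed, by any method, to certify a nearly tight bound on the probability of satisfying an infinite-horizon specification?

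The answer depends on whether the controller is given or has to be found. Fix the dimension $n\ge2$, the specification, the prior, the excitation level, the accuracy, and the confidence. In the worst case over Gaussian systems on a domain of side $D$, we obtain the following sample sizes.

| Task | Sufficient | Necessary |
|---|---|---|
| Verify a finite-memory controller fixed in advance | $O(D^n)$ | $D^n/(\log D)^{n+3}$ |
| Synthesize a near-optimal controller | $O(D^{2n})$ | $D^{2n}/(\log D)^{4n+9}$ |

The lower bounds are for reachability and a scalar standard normal prior. For $n=2$, the upper bounds carry extra factors $\log D$ and $\log^2D$, respectively.

There are two main contributions.

(a) For a fixed controller, the mean square sensitivity of the satisfaction probability under the prior is $\tilde O(D^n)$. A uniform bound gives only $\tilde O(D^{2n})$, so averaging halves the exponent.

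(b) This saving is impossible for synthesis. We construct systems on which a controller that knows the parameter succeeds with probability $1-o(1)$. Every controller built from slightly fewer than $D^{2n}$ samples succeeds with probability $o(1)$, even if it keeps learning online.

### A. Paper structure

Sec. II states the problem and examines the certificate of [1]. Sec. III proves the upper bounds and Sec. IV the lower bounds. Sec. V discusses their scope. The recursive construction behind (b) is in the Appendix.

### B. Related work

The closest work is [1], which builds on the robust dynamic programming of [2]. The recent nonparametric guarantees of [3] also grow linearly with the horizon. Unbounded horizons are commonly handled through contraction or similar structure [4], with constants that reflect the time to absorption. Learning bounds for linearly parameterized Gaussian systems are available for finite episodes [5]. In general Markov decision processes (MDPs), non-finitary temporal objectives admit no uniform sample bound [6], and positive results assume, for example, a lower bound on nonzero transition probabilities [7]. Smooth dependence of time-bounded satisfaction probabilities on parameters is used in [8].

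For finite models, perturbation bounds that depend only on the number of states and the relative error of the transitions are classical [9]–[11]. Our uniform sensitivity bound is a continuous counterpart of these. Contribution (a) has a finite-state antecedent in learning with finite memory. An automaton with $S$ states can separate two given coin biases at distance of order $1/S$ [12], but can estimate an unknown bias only to order $1/\sqrt S$. Leighton and Rivest [13] prove the latter with the Markov chain tree theorem. We combine that tool with Nummelin splitting [14] and a multiscale estimate for Gaussian kernels.

Contribution (b) borrows two ideas: letting a finite-state verifier audit an informed prover at random (cf. [15]), and the van der Corput ordering [16]. We are not aware of earlier prior-averaged bounds of the kind in (a) and (b) for continuous systems over infinite horizons.

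## II. Preliminaries and Problem Statement

### A. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_1$ for the first unit vector, and $\Phi$ for the standard normal distribution function. The constants $C,c>0$, and those hidden in $O(\cdot)$ within proofs, depend only on $n$. The notation $\tilde O$ hides powers of $\log D$.

We use two standard results.

*Forest formula* [17, Ch. 6], [18]. Consider a finite Markov chain that is almost surely absorbed in one of two states $\top,\bot$. Draw one transition, or *arrow*, independently from each other state. Condition on the arrows forming no directed cycle, where loops count as cycles. Then the arrows lead from a state $o$ to $\top$ with the same probability as the chain started at $o$ is absorbed in $\top$.

*Gaussian Poincaré inequality.* If $\theta\sim\mathcal N(\mu,\Sigma)$ and $f$ is continuously differentiable with bounded gradient, then $\operatorname{Var}f(\theta)\le\|\Sigma\|\,\mathbb E\|\nabla f(\theta)\|^2$.

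### B. Systems, specifications, and controllers

We consider systems
$$
\mathbf M(\theta):\quad x_{k+1}=g(x_k,u_k)+F(x_k,u_k)\theta+w_k, \tag{1}
$$
where the $w_k\sim\mathcal N(0,I_n)$ are independent, $n\ge2$, and $\theta\in\mathbb R^d$. Inputs lie in a Borel space. The maps $g$ and $F$ are known and Borel measurable, with $\|F\|\le1$. After whitening the noise and rescaling $\theta$, this covers the linearly parameterized models of [1] whose features are bounded on the domain.

The domain is a Borel set $\mathbb X$ contained in a cube of side $D\ge2$, and $x_0\in\mathbb X$ is fixed. A co-safe specification $\psi$ is represented by a deterministic finite automaton with locations $Q$, which reads Borel labels of the states. A run succeeds if the automaton accepts before the state leaves $\mathbb X$. This is the sink-state convention of [1].

A controller $\mathbf C$ is a universally measurable policy, possibly randomized and history dependent. It is *stationary* if it uses only the current state and automaton location. Additional finite memory, updated from the observed states, can be included in $Q$. We write $P^{\mathbf C}(\theta)$ for the success probability and set $P^*(\theta):=\sup_{\mathbf C}P^{\mathbf C}(\theta)$.

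Each step leaves $\mathbb X$ with probability at least $2\Phi(-D/2)$. The control problem is therefore a discounted one, and the supremum can be restricted to stationary controllers [19, Ch. 9].

Our upper bounds are stated in terms of
$$
K:=\begin{cases}|Q|\,D^n,&n\ge3,\\ |Q|\,D^2\log D,&n=2.\end{cases}
$$

### C. Problem statement

Let $\theta\sim\mathcal N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$, and put $\varrho:=1+(\operatorname{tr}\Sigma_0^{-1})^{1/2}$. The data $\mathcal D$ consist of $N$ transitions from given state-input pairs. We assume that their feature matrices satisfy
$$
\textstyle\sum_{i=1}^N F_i^\top F_i\succeq\lambda N I_d,\qquad\lambda>0. \tag{2}
$$
The posterior is then $\mathcal N(\hat\theta,\Sigma_N)$ with $\|\Sigma_N\|\le1/(\lambda N)$.

**Definition 1 (Certificate):** *Fix $\alpha\in(0,1)$. A certificate is a pair $(\mathbf C,p)$ computed from $\mathcal D$ such that $P^{\mathbf C}(\theta)\ge p$ on a parameter set of posterior probability at least $1-\alpha$.*

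Problem 1 splits into two parts. The expectations below are over both $\theta$ and $\mathcal D$.

> **Problem 1.1 (Verification):** For a stationary $\mathbf C$ chosen before the data are seen, find a certificate with $\mathbb E|P^{\mathbf C}(\theta)-p|\le\varepsilon$.

> **Problem 1.2 (Synthesis):** Find a certificate, with $\mathbf C$ allowed to depend on the data, such that $\mathbb E|P^*(\theta)-p|\le\varepsilon$.

**Example 1 (Cost of a per-step error):** Let $x_{k+1}=\theta e_1+w_k$, $x_0=0$, $\theta\sim\mathcal N(0,1)$, and $\mathbb X=[-D/2,D/2]^n$. The goal is to reach a state whose first coordinate is at least $D/4$.

With probability tending to one as $D\to\infty$, both $|\theta|$ and $|\hat\theta|$ are at most $\sqrt D$. Under either parameter, a step then reaches the target with probability $e^{-(1+o(1))D^2/32}$ and leaves $\mathbb X$ with probability $e^{-(1+o(1))D^2/8}$. The true success probability thus tends to one.

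However, [1, Theorem 5] gives $\delta\ge c_{\alpha,n}(N+1)^{-1/2}$. If $N\le e^{D^2/20}$, this exceeds the nominal one-step success probability. The truncated value iteration of [1, Proposition 1] then stays at zero in the nonaccepting location, and the certified probability is zero.

## III. Sensitivity Bounds via Spanning Forests

**Theorem 1 (Uniform and average sensitivity):** *For every system of Sec. II-B and every stationary controller, $P^{\mathbf C}$ is continuously differentiable and*
$$
\sup_\theta\|\nabla P^{\mathbf C}(\theta)\|\le CK, \tag{3}
$$
$$
\mathbb E_{\theta\sim\mathcal N(\mu_0,\Sigma_0)}\|\nabla P^{\mathbf C}(\theta)\|^2\le C\varrho K. \tag{4}
$$

**Remark 1 (Key idea):** We represent the closed loop exactly by a finite chain. The squared gradient of $P^{\mathbf C}$ is then bounded, up to $O(K)$, by the Laplacian of a function whose gradient is $O(K)$. Integration by parts against the prior removes one derivative and gives (4).

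### A. An exact finite chain

Translate the coordinates so that $\mathbb X\subset[1,D+1]^n$. Let $J$ be the least integer with $2^J>D+1$, so that $2^J\le3D$. Put $B_i:=i+[0,1)^n$ for $i\in\mathbb Z^n$. The cubes with $i\in\mathcal I:=\{1,\dots,2^J-1\}^n$ cover $\mathbb X$.

Split each transition into two halves:
$$
z_k=g(x_k,u_k)+F(x_k,u_k)\theta+\xi_k,\qquad x_{k+1}=z_k+\xi_k'.
$$
Here $\xi_k,\xi_k'$ are independent with density $\pi^{-n/2}e^{-\|\xi\|^2}$. If $z_k\in B_i$, the conditional density of $x_{k+1}$ is at least $\beta:=\pi^{-n/2}e^{-n}$ on $B_i$.

We can therefore generate the second half by tossing an independent coin. With probability $\beta$, the process *regenerates* and $x_{k+1}$ is uniform on $B_i$. Otherwise, $x_{k+1}$ is drawn from the normalized remaining density. Neither rule depends on $\theta$.

A regeneration with $i\in\mathcal I$ at automaton location $q$ is a visit to the *atom* $(i,q)$. The law of the future then depends only on this atom. A regeneration with $i\notin\mathcal I$ is a failure.

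Add a node $o$ for the initial condition, and absorbing states $\top,\bot$ for success and failure. The successive visits form a Markov chain with $S\le1+|Q|(3D)^n$ transient nodes. Its probability of absorption in $\top$ from $o$ is exactly $P^{\mathbf C}(\theta)$.

An *excursion* from a node is the trajectory up to the next regeneration or absorption. Draw one excursion independently from every transient node. Each excursion determines an arrow. Let $\mathcal F$ be the event that the arrows contain no cycle. Let $\mathcal G\subset\mathcal F$ be the event that they also lead from $o$ to $\top$. Define
$$
Z(\theta):=\mathbb P_\theta(\mathcal F),\qquad \Lambda:=\sum(1+\|\xi_k\|),
$$
where the sum runs over all steps of all $S$ excursions.

**Lemma 1 (Cost of excluding cycles):** *For every $\theta$, we have $Z(\theta)\ge e^{-CK}$ and $\mathbb E_\theta[\Lambda\mid\mathcal F]\le CK$.*

*Proof:* Define the rank of $(i,q)$ as the largest $j$ with $i\in2^j\mathbb Z^n$. Ranks are less than $J$, and at most $|Q|2^{n(J-j)}$ atoms have rank $j$. No arrow enters $o$. Hence $\mathcal F$ holds whenever every atom points to an absorbing state or to an atom of higher rank.

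Consider an excursion from an atom of rank $j$ that is not absorbed at its initial state. Whatever the mean of its first $z_k$, there is an $i'\in2^{j+1}\mathbb Z^n$ such that all of $B_{i'}$ lies within $2^{j+1}$ of that mean in each coordinate. The excursion lands in $B_{i'}$ and regenerates with probability at least
$$
\beta\pi^{-n/2}e^{-n4^{j+1}}\ge e^{-C4^j}.
$$
It then ends at an atom of higher rank or at $\bot$. By independence,
$$
\log\frac1{Z(\theta)}\le C|Q|\sum_{j=0}^{J-1}2^{n(J-j)}4^j\le CK.
$$

The contribution of one excursion to $\Lambda$ is dominated by a sum of independent copies of $1+\|\xi\|$, whose number is independent and geometric with parameter $\beta$. For a small enough $\vartheta=\vartheta(n)>0$, we therefore have
$$
\mathbb E_\theta e^{\vartheta\Lambda}\le2^S. \tag{5}
$$
Jensen's inequality gives $\vartheta\,\mathbb E_\theta[\Lambda\mid\mathcal F]\le\log(2^S/Z(\theta))\le CK$. ∎

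### B. Proof of Theorem 1

By the forest formula, $P^{\mathbf C}(\theta)=\mathbb P_\theta(\mathcal G)/Z(\theta)$. Only the draws of $z_k$ depend on the parameter. Writing $F_k:=F(x_k,u_k)$, the likelihood ratio of the excursions under $\theta+\eta$ and $\theta$ is
$$
\exp\big(\eta^\top Y-\tfrac12\eta^\top H\eta\big),\qquad Y:=2\sum F_k^\top\xi_k,\quad H:=2\sum F_k^\top F_k.
$$
We have $\|Y\|\le2\Lambda$, $H\succeq0$, and $\operatorname{tr}H\le2n\Lambda$. Thus (5) permits differentiating twice under the expectation. This gives
$$
\begin{aligned}
\nabla P^{\mathbf C}&=\mathbb E_\theta[(\mathbf 1_{\mathcal G}-P^{\mathbf C})Y\mid\mathcal F],\\
\nabla\log Z&=\mathbb E_\theta[Y\mid\mathcal F],\\
\Delta\log Z&=\operatorname{tr}\operatorname{Cov}_\theta(Y\mid\mathcal F)-\mathbb E_\theta[\operatorname{tr}H\mid\mathcal F].
\end{aligned}
$$
All three expressions are continuous, and they are bounded in $\theta$ by (5) and Lemma 1.

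The first two identities and Lemma 1 yield (3) and $\|\nabla\log Z\|\le CK$. Applying Cauchy–Schwarz to the first identity, and then using the third, we obtain
$$
\|\nabla P^{\mathbf C}\|^2\le\tfrac14\operatorname{tr}\operatorname{Cov}_\theta(Y\mid\mathcal F)\le\tfrac14\Delta\log Z+CK.
$$
Gaussian integration by parts gives
$$
\mathbb E\,\Delta\log Z=\mathbb E\big[(\theta-\mu_0)^\top\Sigma_0^{-1}\nabla\log Z\big]\le CK(\operatorname{tr}\Sigma_0^{-1})^{1/2}.
$$
This proves (4). ∎

### C. Certificates from data

**Theorem 2 (Sufficient data):** *Assume (2) and let $\varepsilon\in(0,1)$.*

*(a) Problem 1.1 is solvable if $N\ge C\varrho K/(\alpha\lambda\varepsilon^2)$.*

*(b) Problem 1.2 is solvable if $N\ge CdK^2/(\alpha\lambda\varepsilon^2)$.*

*Proof:* (a) Let $\bar P$ and $V$ be the posterior mean and variance of $P^{\mathbf C}(\theta)$. By Chebyshev's inequality, $p:=\bar P-\sqrt{V/\alpha}$ defines a certificate. Apply the Poincaré inequality to the posterior and average over the data. By (4), this gives $\mathbb EV\le C\varrho K/(\lambda N)$. Hence
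$$
\mathbb E|P^{\mathbf C}(\theta)-p|\le2\sqrt{\mathbb EV/\alpha}\le\varepsilon.
$$

(b) By (3), all stationary controllers have a common Lipschitz constant $K'=CK$. Their supremum $P^*$ has the same constant. Choose a stationary $\mathbf C$ that is $\varepsilon/2$-optimal at $\hat\theta$. The Lipschitz property allows this choice to be made measurably from a countable family.

The ball around $\hat\theta$ of radius $r:=\sqrt{d/(\alpha\lambda N)}$ has posterior probability at least $1-\alpha$. Thus $p:=P^{\mathbf C}(\hat\theta)-K'r$ defines a certificate, and
$$
\mathbb E|P^*(\theta)-p|\le K'\,\mathbb E\|\theta-\hat\theta\|+\varepsilon/2+K'r\le\varepsilon/2+2K'r\le\varepsilon.\qquad∎
$$

**Remark 2 (Learned controllers):** Suppose that a stationary controller was designed from $N_1$ samples. Part (a) applies with the resulting posterior as the prior. The trace of its precision matrix is at most $\operatorname{tr}\Sigma_0^{-1}+nN_1$. With the other quantities fixed, $O(K\sqrt{N_1})$ fresh samples therefore suffice to verify the controller.

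## IV. Lower Bounds via Coin-Driven Decision Processes

**Theorem 3 (Necessary data):** *Fix $n\ge2$. For each part below and every large $D$, there is a system (1) with $d=1$, $F\equiv e_1$, prior $\mathcal N(0,1)$, piecewise constant $g$, and a reachability specification. The statements hold as $D\to\infty$, however the sampling points are chosen.*

*(a) The system has no inputs. If $N\le D^n/(\log D)^{n+3}$, every estimate $p$ of its success probability $P(\theta)$ satisfies*
$$
\mathbb E|P(\theta)-p|\ge\tfrac12-o(1).
$$

*(b) The system has two inputs and $\mathbb EP^*(\theta)=1-o(1)$. If $N\le D^{2n}/(\log D)^{4n+9}$, every controller computed from the data, including every history-dependent one, satisfies*
$$
\mathbb EP^{\mathbf C}(\theta)=o(1).
$$

Every certificate satisfies $(1-\alpha)\max\{p,0\}\le\mathbb E[P^{\mathbf C}(\theta)\mid\mathcal D]$. In (b), the error in Problem 1.2 is therefore at least $1-o(1)$ for each fixed $\alpha$. These systems have $\lambda=1$ and $\varrho=|Q|=2$, so both exponents of $D$ in Theorem 2 are optimal.

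### A. Coin MDPs and their embedding

**Definition 2 (Coin MDP):** *A coin MDP has finitely many nodes, including absorbing nodes* win *and* lose*, and at most two actions per node. Its transition probabilities are $\Phi(\theta)T^++(1-\Phi(\theta))T^-$ for fixed stochastic kernels $T^\pm$. Every policy is absorbed almost surely. The optimal winning probability from node $v$ is denoted by $\operatorname{val}_\theta(v)$.*

It is convenient to use the parameter
$$
t=t(\theta):=-\log\big(1-(1-e^{-1})\Phi(\theta)\big)\in(0,1),
$$
which is smooth with positive derivative.

We describe a move by assigning *weights* to its successors. Suppose each weight has the form $\omega_i$ or $\omega_ie^{-t}$, with constants $\omega_i\ge0$. Dividing by $\sum_i\omega_i$ and putting the remaining mass on a self-loop gives a transition of the required form. The successor is chosen proportionally to its weight, after at most $e$ steps on average. Moves whose weights have the forms $\omega_i$ and $\omega_ie^{t}$ are handled by first multiplying all weights by $e^{-t}$.

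For example, consider the walk on $\{-s,\dots,s\}$ that starts at $0$ and has weight $e^{t-\tau}$ upward and weight $1$ downward. It reaches an endpoint in $O(s^2)$ expected steps, and
$$
\mathbb P(\text{it reaches }s\text{ first})=\frac1{1+e^{-s(t-\tau)}}. \tag{6}
$$

**Lemma 2 (Embedding):** *Let a coin MDP have $S$ nodes, let $R\ge1$, and let $D\ge4R\lceil(2S+1)^{1/n}\rceil$. There is a system (1) with $F\equiv e_1$, the same actions, and piecewise constant $g$, together with a decoding $x\mapsto v(x)$ that sends $x_0$ to the initial node. For the target $\{x:v(x)=\text{win}\}$ and $|\theta|\le R/2$, the following hold.*

*(a) From any $x\in\mathbb X$, no controller succeeds with probability greater than $\operatorname{val}_\theta(v(x))+ne^{-R^2}$.*

*(b) A stationary policy that wins with probability $p$ and has expected duration $T$ yields a controller that succeeds with probability at least $p-nTe^{-R^2/8}$.*

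*Proof:* Give each node-action pair a cell $y_{v,u}+[-R,R]^n$, with distinct centers on a grid of spacing $4R$. A point $y_{v,u}+\zeta$ of this cell decodes to a successor of $v$ as follows. The sign of $\zeta_1$ selects $T^+$ or $T^-$, and $\Phi(\zeta_2)$ is used as a uniform variable to sample from the selected kernel. One further cell decodes to the initial node and contains $x_0$.

Let $\mathbb X$ be the union of the cells without the points that decode to *lose*. Set $g(x,u):=y_{v(x),u}$.

Applied to $\zeta=\theta e_1+w$, the sampling rule has exactly the law of the MDP transition. Call a step *irregular* if $\|\zeta\|_\infty>R$. Before the first irregular step, the decoded process is a run of the MDP under a nonanticipative policy.

The displacements $\zeta$ are i.i.d. and do not depend on the controller. A step is irregular with probability at most $2n\Phi(-R/2)\le ne^{-R^2/8}$, which gives (b).

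A step is irregular with probability at least $2\Phi(-R)$. An irregular step leaves $\mathbb X$ unless $\|\zeta\|_\infty\ge3R$. The first irregular step is this long with probability at most
$$
\frac{2n\Phi(-5R/2)}{2\Phi(-R)}\le ne^{-R^2},
$$
because $\Phi(-x)e^{x^2/2}$ is decreasing. This gives (a). ∎

In these systems every transition, offline or online, reveals one $\mathcal N(\theta,1)$ sample and nothing else about $\theta$.

**Lemma 3 (Hidden residues):** *Let $\theta\sim\mathcal N(0,1)$, and let $\mathcal O$ consist of $N'$ independent $\mathcal N(\theta,1)$ samples. If $M\to\infty$ and $N'=o(M^2)$, then, uniformly over integers $m\ge2$,*
$$
\mathbb E\max_i\Big|\mathbb P\big(\lfloor Mt\rfloor\equiv i\ (\mathrm{mod}\ m)\mid\mathcal O\big)-\frac1m\Big|\to0.
$$

*Proof:* Fix $A>0$. Let $f$ be the posterior density of $t$, set to zero where $|\theta|>A$. The posterior of $\theta$ is Gaussian with variance $1/(N'+1)$, and $1/t'$ is smooth on $[-A,A]$. So $f$ has total variation at most $C_A\sqrt{N'+1}$.

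The function $\mathbf 1\{\lfloor Mt\rfloor\equiv i\}-1/m$ has an antiderivative bounded by $1/M$. Integration by parts bounds the displayed expectation by $C_A\sqrt{N'+1}/M+2\Phi(-A)$. Let $M\to\infty$ and then $A\to\infty$. ∎

### B. Proof of Theorem 3(a)

For an integer $M$, run the walks (6) with $\tau=1/M,\dots,(M-1)/M$ in this order, each with $s=M\lceil\log M\rceil^2$. Stop at the first walk that ends at $-s$, or after the last one. The chain wins if the number of walks that ended at $s$ is even. It has $O(M^2\log^2M)$ nodes and expected duration polynomial in $M$.

With prior probability $1-o(1)$, the parameter $t$ is at least $1/(M\sqrt{\log M})$ away from all multiples of $1/M$. Each walk then ends on the wrong side with probability at most $e^{-(\log M)^{3/2}}$. So the count equals $\lfloor Mt\rfloor$ with probability $1-o(1)$. Lemma 2 with $R=\log M$ gives
$$
\mathbb E\big|P(\theta)-\mathbf 1\{\lfloor Mt\rfloor\text{ is even}\}\big|=o(1).
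$$

The largest $M$ that fits satisfies $M^2\ge cD^n/(\log D)^{n+2}$, so $N=o(M^2)$. By Lemma 3, the posterior probability of even parity tends to $1/2$ in mean. Every estimate thus has mean absolute error at least $1/2-o(1)$. ∎

### C. Proof of Theorem 3(b)

The preceding chain spends about $M$ nodes on each of $M$ thresholds. With a controller present, the thresholds can share their nodes.

**Definition 3 (Threshold tests):** *A coin MDP contains $(h,a,b)$-tests if it has nodes $[<\tau]$ and $[>\tau]$ for all $\tau\in h\mathbb Z$ with the following properties.*

- *The node $[<\tau]$ passes if $t\le\tau-h$ and fails if $t\ge\tau+h$.*
- *The node $[>\tau]$ passes if $t\ge\tau+h$ and fails if $t\le\tau-h$.*

*Passing means that a designated stationary policy, which may depend on $t$ and is called honest, loses from the node with probability at most $a$. Failing means that every policy loses with probability at least $b$.*

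For $\tau\notin(0,1)$, one of the two absorbing nodes serves as the test.

**Proposition 1 (Shared tests):** *For every large integer $L$, a coin MDP with $O(L^22^L)$ nodes contains $(2^{-L-3},a,b)$-tests, where*
$$
e^{-O(L^3)}\le a\le e^{-L^2}b,\qquad b\le\tfrac12.
$$
*Whenever a test is required to pass, the honest policy has expected duration $e^{O(L)}$.*

The proof is in the Appendix. Put $h:=2^{-L-3}$ and $M:=1/(Lh)$. Call $t$ *clear* if it is at least $h$ away from every multiple of $1/M$. This has prior probability $1-o(1)$.

For each residue $i$ modulo $L$, we build a *machine* from a separate copy of the tests. In one round of machine $i$, the controller uses binary choices to select an interval $[k/M,(k+1)/M]$ that meets $(0,1)$ and has $k\equiv i$. A fair lottery then calls either $[>k/M]$ or $[<(k+1)/M]$.

Let $\ell_i$ be the least probability of losing a round. For clear $t$, we have $\ell_i\le a$ if $\lfloor Mt\rfloor\equiv i$, and $\ell_i\ge b/2$ otherwise.

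Now replace the winning node of the copy by a restart node, at which the machine also begins. The restart node wins with probability $z:=\sqrt{ab}$ and otherwise starts a round. The value of machine $i$ is
$$
\frac{z}{z+(1-z)\ell_i}.
$$
Since $a/b\to0$, for clear $t$ this is $1-o(1)$ for the correct residue and $o(1)$ for all others. In the correct machine, the honest policy wins with probability $1-o(1)$. It uses at most $1/z$ rounds on average, and hence $e^{O(L^3)}$ expected steps.

The full MDP starts with at most $L$ binary choices that irrevocably select a machine. It has $O(L^32^L)$ nodes. Embed it with $R=L^2$. The loss in Lemma 2(b) is $e^{O(L^3)-L^4/8}=o(1)$, so $\mathbb EP^*(\theta)=1-o(1)$.

Take the largest $L$ that fits. Then $2^L\ge cD^n/(\log D)^{2n+3}$, and so
$$
M^2\ge cD^{2n}/(\log D)^{4n+8}.
$$
With probability $1-o(1)$, we have $|\theta|\le R/2$ and none of the first $L$ steps is irregular. Any controller then selects its machine using at most $N+L=o(M^2)$ samples. By Lemma 3, it selects the correct residue with probability at most $1/L+o(1)$. For clear $t$, Lemma 2(a) limits its success probability in any other machine to $o(1)$, whatever it learns afterwards. ∎

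## V. Discussion and Conclusions

For linearly parameterized Gaussian systems on bounded domains, the exponential data requirement in Example 1 comes from charging an error at every step. The intrinsic exponents in $D$ are $n$ for Bayesian verification and $2n$ for Bayesian synthesis. Averaging over the posterior, which [1] suggests as a way to tighten its certificate, attains the first exponent. No choice of simulation relation, credible set, or adaptive controller improves the second.

The results concern data, and we make no claim about computation time. The constants grow with $n$ and have not been optimized. The lower bounds use discontinuous dynamics, so smoother subclasses may need fewer samples. We have not shown that the dependence on $|Q|$, $d$, $\alpha$, or $\varepsilon$ is optimal, and we have not treated $n=1$.

## Appendix

### A. Proof of Proposition 1

Put $B:=4L^2$. We construct $(h_j,a_j,b_j)$-tests with $h_j=2^{-j-3}$ for $j=0,\dots,L$. Step 6 below confirms that $1\le b_j/a_j\le e^B$ throughout.

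At level $0$, use the walks (6) with $s=8B$. The test $[<\tau]$ loses at $s$ and wins at $-s$, and $[>\tau]$ does the opposite. This gives $a_0=e^{-B}$ and $b_0=1/2$.

Suppose that level $j$ has been built, and abbreviate its parameters by $h,a,b$. Set
$$
r:=2^j=\frac1{8h},\qquad s:=16Br,\qquad\kappa:=\frac{a}{(s+1)b}.
$$
We construct the new tests $[>\tau]$. The new tests $[<\tau]$ follow by the symmetry $t\mapsto1-t$.

For a function $\phi$ on nodes, the *drift* at $v$ of an action with weights $\omega_i$ and successors $v_i$ is $\sum_i\omega_i(\phi(v_i)-\phi(v))$. It has the same sign as the expected one-step change of $\phi$.

*1) Sixteen ladders.* For each phase $\gamma\in\{0,h/2,\dots,15h/2\}$, let $\gamma_0$ be $\gamma$ rounded down to a multiple of $h$. Let $\operatorname{rev}$ reverse the $j$ binary digits of a number in $\{0,\dots,r-1\}$, and define
$$
\tau_k:=\gamma_0+4h+8h\operatorname{rev}\big((k-1)\bmod r\big),\qquad k=1,\dots,s.
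$$
The *ladder* of phase $\gamma$ has rungs $0,\dots,s+1$. It is entered at rung $1$, and rung $0$ is the winning node. At a rung $1\le k\le s$, action $u\in\{0,1\}$ has the following weights:

- weight $1$ to rung $k-1$;
- weight $e^{u+\gamma-t}$ to rung $k+1$;
- only if $u=0$, weight $\kappa$ to the old test $[<\tau_k]$ and weight $\kappa a$ to *lose*.

Rung $s+1$ has weight $1$ to rung $s$ and weight $\kappa a$ to *lose*.

Action $0$ reduces the upward weight, but it amounts to the claim $t<\tau_k$, which is occasionally audited. The honest action is $u_k^*:=\mathbf 1\{\tau_k<t\}$.

*2) One ladder serves many thresholds.* Write a new threshold $\tau\in(h/2)\mathbb Z\cap(0,1)$ as $\tau=\gamma+m/r$ with an integer $0\le m<r$. Put $\bar\tau:=\gamma_0+m/r$, so that $\bar\tau\in\{\tau,\tau-h/2\}$. In Steps 2–4, assume
$$
|t-\bar\tau|\le3h. \tag{7}
$$
Then $|t-\tau_k|\ge h$ for every $k$. So $[<\tau_k]$ passes if $u_k^*=0$ and fails if $u_k^*=1$. Moreover, $u_k^*=1$ exactly when $\operatorname{rev}((k-1)\bmod r)<m$.

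An initial segment of indices splits into complete periods of length $r$ and at most $j$ aligned dyadic blocks. The sum of $u_k^*-m/r$ over a complete period is zero. On a block of length $2^i$, the reversed indices form a full residue class modulo $2^{j-i}$ in $\{0,\dots,r-1\}$. The sum over such a block is therefore at most $1$ in absolute value.

Define $W_1:=1$ and $W_{k+1}:=W_ke^{u_k^*+\gamma-t}$. Since $u_k^*+\gamma-t=(u_k^*-m/r)+(\tau-t)$ and $r$ divides $s$, we obtain
$$
|\log W_{k+1}-k(\tau-t)|\le j,\qquad W_{s+1}=e^{s(\tau-t)}. \tag{8}
$$

*3) The case $t\ge\tau$.* By (8), all $W_k\le e^j$. Put
$$
y_k:=\frac1{W_k}\sum_{i=k}^{s+1}W_i,\qquad\phi(k):=\sum_{i=1}^ky_i.
$$
Then $y_k=1+e^{u_k^*+\gamma-t}y_{k+1}$ for $k\le s$, and $y_{s+1}=1$. Under honest actions, moves along the ladder thus contribute exactly $-1$ to the drift of $\phi$.

Only passing tests are audited. Assign the value $2\kappa a\,\phi$ to the rungs, $a$ to the audited tests, and $1$ to *lose*. This function has drift at most $-2\kappa a+\kappa a+\kappa a=0$. By optional stopping, the honest policy loses from rung $1$ with probability at most
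$$
a':=2(s+1)e^j\kappa a. \tag{9}
$$
If instead $\phi$ is extended by zero at all exits, its drift is at most $-1$. The total weight at each rung is less than $11$, so the expected time on the ladder is $O(se^j)$.

*4) The case $t\le\tau-h/2$.* By (8), all $W_k\ge e^{-j}$, and $W_{s+1}\ge e^{sh/2}=e^B\ge b/a$. Now put
$$
y_k:=\frac{\kappa b}{2e^jW_k},\qquad\phi(k):=\sum_{i=1}^ky_i.
$$
These satisfy
$$
y_k=e^{u_k^*+\gamma-t}y_{k+1}\ \ (k\le s),\qquad y_k\le\frac{\kappa b}2,\qquad y_{s+1}\le\frac{\kappa a}2,\qquad\phi(k)\le\frac a2.
$$
Extend $\phi$ by $1$ at *lose*, and by the least losing probability $\ell_k$ at $[<\tau_k]$. We check that every action has nonnegative drift.

For action $1$, the drift is $-y_k+e^{1+\gamma-t}y_{k+1}\ge0$. For action $0$, it is
$$
-y_k+e^{\gamma-t}y_{k+1}+\kappa(\ell_k-\phi(k))+\kappa a(1-\phi(k))\ \ge\ -y_k+e^{\gamma-t}y_{k+1}+\kappa\ell_k.
$$
If $u_k^*=0$, the first two terms on the right cancel. If $u_k^*=1$, then $\kappa\ell_k\ge\kappa b\ge y_k$. At the top rung, the drift is $-y_{s+1}+\kappa a(1-\phi(s+1))\ge0$.

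By optional stopping, every policy loses from rung $1$ with probability at least
$$
\phi(1)=\frac{\kappa b}{2e^j}=:2b'. \tag{10}
$$

*5) The new test.* For an old test $v$, let $\kappa v$ be a node that moves to $v$ with probability $\kappa$ and otherwise wins. At the new node $[>\tau]$, the controller chooses between

- (i) a fair lottery between the ladder of phase $\gamma$ and $\kappa[>\bar\tau-2h]$;
- (ii) the node $\kappa[>\bar\tau+2h]$.

Suppose that $t\ge\tau+h/2$. If $t\ge\bar\tau+3h$, the honest policy takes (ii) and loses with probability at most $\kappa a\le a'$. Otherwise (7) holds and $[>\bar\tau-2h]$ passes. The honest policy then takes (i) and, by (9), loses with probability at most $a'$.

Suppose that $t\le\tau-h/2$. The old test in (ii) fails, so this option loses with probability at least $\kappa b\ge b'$. In (i), either $t\le\bar\tau-3h$ and the old test fails, or (7) holds and (10) applies. In both cases, (i) loses with probability at least $b'$.

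We have thus built $(h/2,a',b')$-tests, and we set $a_{j+1}:=a'$ and $b_{j+1}:=b'$.

*6) Size and parameters.* By (9) and (10),
$$
\frac{b_{j+1}}{a_{j+1}}=\frac{b_j}{a_j}\cdot\frac1{8(s+1)e^{2j}}.
$$
The ratio decreases from its initial value $e^B/2$. For large $L$, the total decrease of its logarithm is at most
$$
\sum_{j<L}\big(2j+\log(136B\,2^j)\big)\le2L^2.
$$
Hence $e^{L^2}\le b_j/a_j\le e^B$ for all $j\le L$. We also have $b_{j+1}\le b_j$ and $a_{j+1}=2e^ja_j^2/b_j\ge e^{-B}a_j$. So $b_L\le1/2$ and $a_L\ge e^{-B(L+1)}=e^{-O(L^3)}$.

Level $j+1$ adds $32$ ladders and $O(2^j)$ other nodes. The total number of nodes is $O(B2^L)=O(L^22^L)$.

Calls go only to the preceding level, and each ladder is left almost surely under every policy. So every policy is absorbed. An honest run from a test that is required to pass visits at most one ladder per level, always in the situation of Step 3, and at most one walk at level $0$. Its expected duration is therefore $e^{O(L)}$. ∎
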